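# Closed-Form Certification in Every Norm with One Weighted Prototype per Point: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally biased randomized smoothing certifies robustness in an arbitrary norm through a closed-form expression attached to a Euclidean nearest-neighbor rule. In $\ell_\infty^d$, this certificate can fall short of the class separation by a factor of order $\sqrt d$, even with an optimally learned Mahalanobis metric. We prove that relocating the stored points removes the dependence on dimension. For any $n$ points in any norm, a convex program finds $n$ prototypes, additively weighted if $n>d$, that work for all labelings at once. The certificate at each point is then at least its distance to the nearest other class divided by $9\ln n$. In $\ell_1$ and $\ell_\infty$, the order $\log n$ is optimal for this certificate, for any number of prototypes and any affine base classifier. For fixed $1<p<\infty$, and data whose largest and smallest distances have polylogarithmic ratio, the worst-case factor in $\ell_p$ is $(\log n)^{|1/2-1/p|}$, up to $O(\log\log n)$. When $n$ is unrestricted, the best factor in a pairwise form of the guarantee is, up to universal constants, the norm's Banach–Mazur distance from Euclidean space.

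**Keywords:** Certified robustness, nearest prototype classifiers, power diagrams

## 1. Introduction

Randomized smoothing (Cohen et al., 2019) gives certificates that are estimated by sampling and are tied to the norm for which the noise was designed. Anderson and Sojoudi (2022) avoid both restrictions by biasing the noise. A *direction oracle*, built from training data, decides which way the decision boundary moves near each input. With the Euclidean nearest-neighbor rule as the oracle, they obtain a closed-form certified radius that is valid in every norm. They name other oracles and the multiclass setting as directions for further work.

A valid radius can still be small. The formula is explicit because any two stored points are compared by a hyperplane, but these hyperplanes are chosen without regard to the adversary's norm. One would like to tilt each of them to suit that norm. This cannot be done independently, since all $\binom n2$ hyperplanes are determined by only $n$ prototypes. Comparing the norm with a Euclidean one shows that a loss of $O(\sqrt d)$ is achievable, and we know of no earlier guarantee that is polylogarithmic in the data size. We therefore ask how much of the available robustness the closed form can certify when the prototypes are placed as well as possible.

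### 1.1. Contributions

We show that one prototype per training point achieves a loss of $O(\log n)$ in every norm and dimension, for any number of classes. The resulting oracle also returns an $O(\log n)$-approximate nearest neighbor, in the adversary's norm, at every test input. We then determine how the loss depends on the norm.

In the table, $\gamma_p=|1/2-1/p|$, and the *spread* is the ratio of the largest to the smallest distance in the data.

| Setting | Upper bound | Worst-case lower bound |
|---|---|---|
| Any norm, any spread | $O(\log n)$ | $\Omega(\log n)$ in $\ell_1$ and $\ell_\infty$ |
| $\ell_p$, fixed $1<p<\infty$, polylogarithmic spread | $O((\log n)^{\gamma_p}\log\log n)$ | $\Omega((\log n)^{\gamma_p})$ |
| $\ell_\infty^d$, $(\log_2 n)^2\le d\le n$, polylogarithmic spread | $O(\sqrt{\log n\log d}\,\log\log n)$ | $\Omega(\sqrt{\log n\log d/\log\log n})$ |

The lower bounds use two classes and allow any number of prototypes. They limit the closed-form certificate, and make no claim about the exact robust radius. Finally, we characterize the best pairwise guarantee in a fixed norm when $n$ is unrestricted.

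## 2. The Direction Oracle: Review, Limitations, and Generalizations

### 2.1. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $S=\{x_1,\dots,x_n\}$ consist of $n\ge2$ distinct points, and write $\rho_{ij}=\|x_i-x_j\|$. The spread of $S$ is $A=\max\rho_{ij}/\min_{i\ne j}\rho_{ij}$. Given labels $y_1,\dots,y_n$, not all equal, put
$$\Delta_i=\min\{\rho_{ij}:y_j\ne y_i\},\qquad \Delta=\min_i\Delta_i .$$
A classifier that is correct on $S$ has robust radius at most $\Delta_i$ at $x_i$, and at most $\Delta/2$ at some point of $S$.

### 2.2. Review of Locally Biased Smoothing

An *oracle* is a finite list of affine scores $s_j(x)=v_j^\top x+c_j$ with labels $\hat y_j$. The *winner* at $x$ is an index of largest score, and $\hat y(x)$ is its label. Euclidean prototypes $z_j$ give $s_j(x)=z_j^\top x-\|z_j\|_2^2/2$. General scores arise by adding a constant weight to each squared distance, and their cells form a power diagram (Aurenhammer, 1987).

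If $i$ wins at $x$, define
$$r_{\rm orc}(x)=\min_{j:\,\hat y_j\ne\hat y_i}\frac{s_i(x)-s_j(x)}{\|v_i-v_j\|_*},$$
with $0/0=0$ and $t/0=\infty$ for $t>0$. Thus $r_{\rm orc}(x)>r$ exactly when $s_i$ exceeds every differently labeled score on the closed ball of radius $r$ about $x$. This certifies the oracle for any number of classes.

**Theorem 1 (Anderson and Sojoudi, 2022)** *Let the labels be $\pm1$, let $g(x)=a^\top x+b$ with $a\ne0$, and let $\alpha\ge0$. The sign of $g^\mu=g+\alpha\|a\|_*\hat y$ is constant on the open ball about $x$ of radius*
$$r_{\rm lin}(x)=\min\{|g^\mu(x)|/\|a\|_*,\ r_{\rm orc}(x)\}.$$

Their statement uses unweighted prototypes at training points. It holds for any oracle, since $\hat y$ is constant, and hence $g^\mu$ is affine, on the ball in question.

**Definition 2** *For an oracle with certificate $r=r_{\rm orc}$, or a smoothed affine classifier with certificate $r=r_{\rm lin}$, the* loss *on a labeled set is $\Delta/\min_i r(x_i)$. The loss is infinite if a point is misclassified.*

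The loss is always at least $2$. For the Euclidean norm, the nearest-neighbor oracle attains this value.

### 2.3. Limitations of the Nearest-Neighbor Oracle

In other norms, keeping the prototypes at the data can be costly, and metric learning does not repair this.

**Proposition 3** *Let $d\ge4$ be a power of two. There is a binary data set of at most $2d^2+1$ points in $\ell_\infty^d$ on which the nearest-neighbor oracle of every Mahalanobis metric has loss at least $\sqrt d/2$.*

**Proof** Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix. Label the origin $1$ and all points $w=e_i\pm h_j/\sqrt d$ by $-1$, so that $\Delta\ge1/2$. For the metric defined by $Q\succ0$, we have $r_{\rm orc}(0)=\min_w w^\top Qw/(2\|Qw\|_1)$. Averaging over $i$, $j$ and the sign gives
$$E\,w^\top Qw=\frac{2\operatorname{tr}Q}{d},\qquad E\|Qw\|_1\ge \frac{E\|Qh_j\|_1}{\sqrt d}\ge\frac{E\,h_j^\top Qh_j}{\sqrt d}=\frac{\operatorname{tr}Q}{\sqrt d}.$$
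Hence $r_{\rm orc}(0)\le1/\sqrt d$. ■

### 2.4. Generalizing the Oracle and Related Works

We let the prototypes move, and ask that each separating hyperplane keep a proportionate distance from the two points it separates.

**Definition 4** *Affine functions $s_1,\dots,s_n$ form a* $\kappa$-diagram *for $S$ if*
$$s_i(x)>s_j(x)\qquad\text{whenever } i\ne j\text{ and }\|x-x_i\|\le\rho_{ij}/\kappa .$$
*The infimum of the $\kappa$ for which such a diagram exists is denoted by $\kappa(S)$.*

The Euclidean norm has $\kappa(S)=2$. If two norms satisfy $\|\cdot\|\le\|\cdot\|'\le D\|\cdot\|$, their values of $\kappa(S)$ differ by a factor of at most $D$.

**Proposition 5** *If $S$ has a $\kappa$-diagram and $n\le d$, then it has one given by unweighted Euclidean prototypes in $\mathbb R^d$. If $n>d$, the same holds with prototypes in $\mathbb R^{d+1}$ and inputs in $\mathbb R^d\times\{0\}$.*

**Proof** Subtract $s_n$ from all scores, so that $v_n=0$. Choose a Euclidean unit vector $e$ orthogonal to every $v_i$, using the extra coordinate if necessary. Set
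$$z_i=v_i+\Big(h-\frac{c_i+\|v_i\|_2^2/2}{h}\Big)e .$$
Up to a term independent of $i$, the score of $z_i$ is $s_i(x)+O(1/h)$ on bounded sets. Definition 4 imposes strict inequalities on compact sets, so a large $h$ suffices. ■

Certification of given prototype classifiers is studied by Wang et al. (2019), Saralajew et al. (2020), and Voráček and Hein (2022). The last of these also trains prototypes by maximizing closely related certificates. Our results say what such training can achieve on the training set. DiCicco et al. (2024) study which Boolean functions prototypes can represent, and also use an extra coordinate to remove weights.

One can instead measure distances in the adversary's norm, which attains the radius $\Delta/2$; see Zhang et al. (2022) for $\ell_\infty$. The cells then need not be convex. Exact certification of $\ell_\infty$ prototype classifiers is NP-hard, whereas for Euclidean ones it reduces to convex programs (Voráček and Hein, 2022). The $\ell_\infty$ search tree of Indyk (2001) has approximation factor $O(\log\log d)$, but may divide the ball about one point among many cells.

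Our main estimate is related to the localization of electrical flows on undirected graphs. Schild et al. (2018) proved an $O(\log^2n)$ bound for that problem, and Gurel-Gurevich et al. (2026) proved the optimal $O(\log n)$ bound. We take from the latter the idea of integrating entropy dissipation along a heat flow with an adapted vertex measure. We need directed and vector-valued estimates, which we prove in full. The proof of Theorem 9 passes through $\delta$-monotone maps and uses a boundedness argument in the spirit of Kovalev (2007).

## 3. Placing Prototypes for an Arbitrary Norm

### 3.1. A Dimension-Free Guarantee

After rescaling the scores, finding a $\kappa$-diagram amounts to solving
$$(v_i-v_j)^\top x_i+c_i-c_j\ \ge\ 1+\frac{\rho_{ij}}{\kappa}\|v_i-v_j\|_*\qquad(i\ne j).\tag{1}$$
This problem is convex and does not involve labels. For $\ell_1$ and $\ell_\infty$, it is a linear program of size polynomial in $n$ and $d$.

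**Theorem 6** *For every norm on $\mathbb R^d$ and every set $S$ of $n\ge2$ points, $\kappa(S)\le8\ln n$. In particular, (1) is feasible with $\kappa=9\ln n$.*

**Proof** See Appendix A. ■

The proof uses duality. If (1) is infeasible, there is a Markov chain on the data whose drift can be canceled by perturbations of relative size $1/\kappa$. We bound the accumulated effect of these perturbations by the entropy that the chain dissipates, which averages at most $\ln n$.

### 3.2. Consequences for Certification

**Corollary 7** *Let $s_1,\dots,s_n$ be a $\kappa$-diagram for $S$, and give $s_i$ the label $y_i$.*

1. *For every labeling, with any number of classes, the oracle is correct on $S$ and $r_{\rm orc}(x_i)>\Delta_i/\kappa$ for all $i$.*
2. *In the setting of Theorem 1, if $\alpha\ge\Delta_i/\kappa-y_ig(x_i)/\|a\|_*$, then $x_i$ is correctly classified and $r_{\rm lin}(x_i)\ge\Delta_i/\kappa$.*
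3. *At every $x\in\mathbb R^d$, a winner $j$ satisfies $\|x-x_j\|\le(\kappa+1)\min_i\|x-x_i\|$.*

**Proof** The first claim follows from Definition 4, and the second follows from the first. If $j$ wins at $x$ and $i\ne j$, then $\rho_{ij}<\kappa\|x-x_i\|$. The triangle inequality gives the third claim. ■

The third claim also covers unseen inputs. Suppose the nearest training point to $x$ is at distance $t$, and all training points with other labels are at distance at least $t'$. The oracle then returns the nearest point's label throughout the open ball of radius $(t'-(\kappa+1)t)/(\kappa+2)$, whenever this radius is positive.

## 4. Extension to Particular Norms

The bound improves for $\ell_p$ norms. Recall that $\gamma_p=|1/2-1/p|$.

**Theorem 8** *Let $S\subset\ell_p^d$ have $n\ge2$ points and spread $A$.*

1. *For $1\le p\le\infty$, we have $\kappa(S)\le8(\ln n)^{2\gamma_p}$.*
2. *For $1<p<\infty$ and $q=\max\{p,p/(p-1)\}$,*
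$$\kappa(S)\le8+\sqrt{8q}\,(\ln n)^{\gamma_p}\ln(8A^2\ln n).$$
3. *For $p\in\{1,\infty\}$ and $d\ge2$, with a universal constant $C$,*
$$\kappa(S)\le C\sqrt{\ln n\,\ln d}\,\ln(8A^2\ln n).$$

**Proof** See Appendix A. ■

When the norm is fixed and $n$ is unrestricted, a single Mahalanobis metric is optimal for the pairwise guarantee, up to a constant factor. Let $D$ be the Banach–Mazur distance of the norm from Euclidean space. This is the least number such that $|\cdot|\le\|\cdot\|\le D|\cdot|$ for some inner-product norm $|\cdot|$.

**Theorem 9** *For every norm on $\mathbb R^d$,*
$$\frac{D-1}{2}\ \le\ \sup_{S\text{ finite}}\kappa(S)\ \le\ 2D .$$

**Proof** See Appendix A. ■

## 5. Worst-Case Data Sets

Theorems 6 and 8 hold for all labelings and all pairs simultaneously. The next theorem gives obstructions even for one binary labeling and one common radius.

**Theorem 10** *There are universal constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$, each setting below admits a binary data set with at most $n$ points and spread at most $(\log_2n)^2$. On this set, every oracle, with any number of scores, has at least the stated loss. So does every smoothed affine classifier built on such an oracle.*

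1. *In $\ell_1^d$ and in $\ell_\infty^d$, for some $d\le n$: loss $c\ln n$.*
2. *In $\ell_p^d$ with $1<p<\infty$, for some $d$: loss $c(\ln n)^{\gamma_p}$.*
3. *In $\ell_\infty^d$, for every $d$ with $(\log_2n)^2\le d\le n$: loss $c\sqrt{\ln n\,\ln d/\ln\ln n}$.*

**Proof** See Appendix A. ■

By Corollary 7, these are also lower bounds on $\kappa(S)$. For polylogarithmic spread and unrestricted dimension, the exponent of $\log n$ is therefore determined for every $p$. It tends to $1/2$ as $p\to1$ or $p\to\infty$, but equals $1$ at both endpoints.

## 6. Conclusions

With suitably placed weighted prototypes, the closed-form certificate of locally biased smoothing captures the separation of the training data up to $O(\log n)$ in every norm. This order is optimal in the worst case. One convex program supplies the oracle for every labeling, including multiclass labelings.

Two questions remain open. For unrestricted spread and $p\in(1,\infty)\setminus\{2\}$, we locate the $\ell_p$ exponent only between $\gamma_p$ and $2\gamma_p$. Also, Theorem 9 concerns the pairwise guarantee, and we do not know whether binary labelings force a loss of order $D$ in every norm.

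## Appendix A. Proofs

### A.1. The Dual Problem

In Sections A.1–A.3, we assume that $S$ has no $\kappa$-diagram and derive upper bounds on $\kappa$. Write $H=\ln n$.

**Lemma 11** *There are a strongly connected directed graph on a set $V\subseteq\{1,\dots,n\}$ with $|V|\ge2$, positive edge weights $\lambda_{ij}$, and vectors $u_{ij}$ with $\|u_{ij}\|\le\rho_{ij}/\kappa$, such that for every $\varphi\in\mathbb R^V$,*
$$\sum_{ij}\lambda_{ij}(\varphi_i-\varphi_j)=0,\qquad \sum_{ij}\lambda_{ij}(\varphi_i-\varphi_j)(x_i+u_{ij})=0.\tag{2}$$

**Proof** Consider the linear functionals $(s_1,\dots,s_n)\mapsto(s_i-s_j)(x_i+u)$, for $i\ne j$ and $\|u\|\le\rho_{ij}/\kappa$. They form a compact set. Its convex hull contains zero, since otherwise strict separation would give a $\kappa$-diagram. Merging terms with the same pair $(i,j)$ gives nonnegative weights, not all zero, such that
$$\sum\lambda_{ij}(s_i-s_j)(x_i+u_{ij})=0$$
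for all affine scores. Taking $s_i\equiv\varphi_i$, and then $s_i(x)=\varphi_iw^\top x$ for arbitrary $w$, gives (2).

The first identity says that inflow equals outflow at every vertex. The support of $\lambda$ is therefore a disjoint union of strongly connected graphs. Keep one of them. ■

Rescale $\lambda$ so that $\omega_{ij}=\lambda_{ij}\rho_{ij}^2$ is a probability measure on the edges. Then $\pi_i=\frac12\sum_j(\omega_{ij}+\omega_{ji})$ is a probability measure on $V$. Define
$$(\nabla\varphi)_{ij}=\frac{\varphi_i-\varphi_j}{\rho_{ij}},\qquad (L\varphi)_i=\frac1{\pi_i}\sum_j\lambda_{ij}(\varphi_i-\varphi_j).$$
Adjoints are taken with respect to $\pi$ and $\omega$, and all operators act coordinatewise on vector-valued functions. By (2), $L^*$ has the same form as $L$ with the edges reversed. Both $-L$ and $-L^*$ generate irreducible Markov chains with stationary law $\pi$.

Regard $x=(x_i)$ as a function on $V$, and put $U_{ij}=u_{ij}/\rho_{ij}$. Then
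$$L^*x=-\nabla^*U,\qquad\|U_{ij}\|\le1/\kappa,\qquad\|(\nabla x)_{ij}\|=1.\tag{3}$$

### A.2. Proof of Theorem 6

**Lemma 12** *Let $\Lambda\in\{L,L^*\}$. Let $G$ be an edge function with values in the unit ball of any normed space. For every $k\in V$,*
$$\int_0^\infty\|(e^{-t\Lambda}\nabla^*G)_k\|^2\,dt\le4\ln(1/\pi_k).$$

**Proof** Let $f^t=e^{-t\Lambda^*}(\mathbf 1_k/\pi_k)$. For $t>0$, this is a positive probability density with respect to $\pi$. The vector in the integrand equals $\sum\omega_{ij}G_{ij}(\nabla f^t)_{ij}$, so its norm is at most $\|\nabla f^t\|_{L_1(\omega)}$.

For any positive density $f$, the first identity in (2) gives
$$\langle Lf,\ln f\rangle_\pi=\sum\lambda_{ij}\Big(f_j\ln\frac{f_j}{f_i}-f_j+f_i\Big)\ge\sum\lambda_{ij}\frac{(f_i-f_j)^2}{2(f_i+f_j)} .$$
The inequality is Taylor's theorem for $s\mapsto s\ln s$. The same bound holds for $L^*$. Since $\sum\omega_{ij}(f_i+f_j)=2$, Cauchy–Schwarz yields
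$$\|\nabla f\|_{L_1(\omega)}^2\le2\sum\lambda_{ij}\frac{(f_i-f_j)^2}{f_i+f_j}\le4\langle\Lambda^*f,\ln f\rangle_\pi .$$
At $f=f^t$, the last expression is $-4\frac{d}{dt}\sum_i\pi_if^t_i\ln f^t_i$. This entropy starts at $\ln(1/\pi_k)$ and stays nonnegative. Integrating proves the lemma. ■

Define
$$TG=\nabla\int_0^\infty e^{-tL^*}\nabla^*G\,dt .$$
The integral converges because $\nabla^*G$ has mean zero. By (3), $\nabla x=-TU$.

Let $G$ and $W$ be edge functions with values in the unit balls of a normed space $Y$ and its dual, respectively. Splitting the time in half and applying Lemma 12 and Cauchy–Schwarz gives
$$\langle W,TG\rangle_\omega=2\int_0^\infty\langle e^{-tL}\nabla^*W,\ e^{-tL^*}\nabla^*G\rangle_\pi\,dt\le8\sum_k\pi_k\ln\frac1{\pi_k}\le8H .$$
Consequently,
$$\|T\|_{L_\infty(\omega;Y)\to L_1(\omega;Y)}\le8H.\tag{4}$$
Together with (3), this gives $1\le8H/\kappa$. Thus a $\kappa$-diagram exists whenever $\kappa>8H$. ■

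### A.3. Proof of Theorem 8

We use the Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961). Suppose a linear map has norms $M_0$ and $M_1$ between two pairs of complex spaces of the form $L_a(\ell_b)$. When the reciprocals of all exponents are averaged with weights $1-\theta$ and $\theta$, its norm is at most $M_0^{1-\theta}M_1^\theta$. The endpoint bounds below hold over $\mathbb C$, by regarding a complex normed space as a real one.

*Part 1.* If $L^*g=\nabla^*G$ for scalar functions, then
$$\tfrac12\|\nabla g\|_{L_2(\omega)}^2=\langle L^*g,g\rangle_\pi=\langle G,\nabla g\rangle_\omega .$$
So $T$ has norm at most $2$ on $L_2(\omega)$, and hence from $L_\infty(\omega;\ell_2)$ to $L_1(\omega;\ell_2)$. Interpolate with (4) for $Y=\ell_1$ or $Y=\ell_\infty$, using $\theta=2\gamma_p$. By (3), $\kappa\le2^{1-\theta}(8H)^\theta\le8H^\theta$.

For the remaining parts we need estimates at a single time scale.

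**Lemma 13** *Let $\Lambda\in\{L,L^*\}$, $\beta>0$, and $R=(\beta+\Lambda)^{-1}\nabla^*$. Let $2\le q<\infty$ and $q'=q/(q-1)$. For every normed space $Y$,*
$$\|R\|_{L_\infty(\omega;Y)\to L_1(\pi;Y)}\le\sqrt{2H/\beta},\tag{5}$$
$$\|R\|_{L_\infty(\omega;\ell_q)\to L_q(\pi;\ell_q)}\le\sqrt{q/\beta},\tag{6}$$
$$\|R\|_{L_\infty(\omega;\ell_{q'})\to L_{q'}(\pi;\ell_{q'})}\le\sqrt{2/\beta}\;H^{1/2-1/q}.\tag{7}$$

**Proof** We have $R=\int_0^\infty e^{-\beta t}e^{-t\Lambda}\nabla^*\,dt$. If $\|G_{ij}\|\le1$, then Lemma 12 and Cauchy–Schwarz give $\|(RG)_k\|\le\sqrt{2\ln(1/\pi_k)/\beta}$. Jensen's inequality proves (5).

For (6), first let $G$ be scalar and put $g=RG$. Let $\psi(s)=|s|^{q-2}s$ and $m_{ij}=\max\{|g_i|,|g_j|\}$. We treat $\Lambda=L$; the other case follows by reversing the edges. Define
$$B_{ij}=\int_{g_i}^{g_j}\big(\psi(s)-\psi(g_i)\big)\,ds\ge0 .$$
The first identity in (2) gives $\langle Lg,\psi(g)\rangle_\pi=\sum\lambda_{ij}B_{ij}$. Since $0\le\psi'\le qm_{ij}^{q-2}$ between $g_i$ and $g_j$,
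$$(\psi(g_i)-\psi(g_j))^2\le2qm_{ij}^{q-2}B_{ij}.$$
Testing $(\beta+L)g=\nabla^*G$ against $\psi(g)$ therefore yields
$$\beta\|g\|_q^q+\sum\lambda_{ij}B_{ij}\le\sum\lambda_{ij}\rho_{ij}|G_{ij}|\sqrt{2qm_{ij}^{q-2}B_{ij}}\le\sum\lambda_{ij}B_{ij}+\frac q2\sum\omega_{ij}G_{ij}^2m_{ij}^{q-2}.$$
Here and below, vertex norms use $\pi$ and edge norms use $\omega$. Since $\sum\omega_{ij}m_{ij}^q\le2\|g\|_q^q$, Hölder's inequality gives $\beta\|g\|_q^q\le q\|G\|_q^2\|g\|_q^{q-2}$. Hence $\|g\|_q\le\sqrt{q/\beta}\,\|G\|_q$. Summing $q$-th powers over coordinates proves (6).

Finally, (7) follows by interpolating (6) for $\ell_2$ with (5) for $Y=\ell_1$, using $\theta=1-2/q$. ■

*Part 2.* Let $\rho_-$ and $\rho_+$ be the smallest and largest distances between distinct points of $S$. Translate the data so that $\|x_i\|\le\rho_+$, which preserves (3). Choose dual unit vectors $W_{ij}$ with $W_{ij}^\top(\nabla x)_{ij}=1$. Then $\langle\nabla^*W,x\rangle_\pi=1$.

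Put $\beta_0=1/(8H\rho_+^2)$, $\beta_1=1/\rho_-^2$, and $K_\beta=(\beta+L^*)^{-1}$. Since $\frac d{d\beta}(\beta K_\beta)=K_\beta^2L^*$, equation (3) gives
$$x=\beta_0K_{\beta_0}x-\int_{\beta_0}^{\beta_1}K_\beta^2\nabla^*U\,d\beta-K_{\beta_1}\nabla^*U .$$
Pair the three terms with $\nabla^*W$.

- By (5), the first contributes at most $\beta_0\sqrt{2H/\beta_0}\,\rho_+=1/2$.
- One of $U,W$ takes values in $\ell_q$, and the other in $\ell_{q'}$. By (6), (7) and Hölder's inequality,
$$|\langle K_\beta^*\nabla^*W,\ K_\beta\nabla^*U\rangle_\pi|\le\frac{\sqrt{2q}\,H^{\gamma_p}}{\kappa\beta}.$$
- In supremum norms, $\nabla^*$ has norm at most $2/\rho_-$, and $\beta K_\beta$ is a contraction. The third term contributes at most $4/\kappa$.

Adding these estimates gives
$$\frac12\le\frac1\kappa\Big(4+\sqrt{2q}\,H^{\gamma_p}\ln(8HA^2)\Big),$$
which is the claimed bound.

*Part 3.* For $q=\max\{2,\ln d\}$, the $\ell_\infty^d$ and $\ell_q^d$ norms are within a factor $e$ of each other. So are the $\ell_1^d$ and $\ell_{q'}^d$ norms. Switching norms changes both $\kappa(S)$ and $A$ by at most this factor, so Part 2 applies. ■

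### A.4. Proof of Theorem 9

The upper bound follows by comparison with an inner-product norm. The lower bound is trivial for $d=1$. Assume $d\ge2$, fix $\kappa>\sup_S\kappa(S)$, and let $\delta=2/\kappa\le1$.

*Step 1: a limiting diagram.* Enumerate $\mathbb Q^d$, beginning with $0$ and $e_1$. For each $N\ge2$, choose a $\kappa$-diagram $(s_x)$ for the first $N$ points, and let $v(x)$ be the gradient of $s_x$. Adding the inequalities for the pairs $(x,y)$ and $(y,x)$ gives
$$(v(x)-v(y))^\top(x-y)\ge\delta\,\|x-y\|\,\|v(x)-v(y)\|_*,\tag{8}$$
with strict inequality for $x\ne y$. We may therefore normalize each diagram so that $s_0=0$ and $\|v(e_1)\|_*=1$.

Call a rational point $x$ *tame* if $v(x)$ stays bounded as $N\to\infty$. Suppose $y,y'$ are tame and
$$\|2x-y-y'\|<\delta\sigma/2,\qquad\text{where }\sigma=\|x-y\|+\|x-y'\|.\tag{9}$$
Let $m=\max\{\|v(y)\|_*,\|v(y')\|_*\}$. Adding (8) for $y$ and $y'$ gives
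$$\delta\sigma(\|v(x)\|_*-m)\le\tfrac12\delta\sigma\|v(x)\|_*+m\sigma .$$
Thus $\|v(x)\|_*\le4m/\delta$, and $x$ is tame. In particular, all rational points in some Euclidean ball about $e_1/2$ are tame.

Suppose this holds in the open Euclidean ball of radius $t$ about a point $o$. Consider a rational $x=o+t'\xi$, where $\|\xi\|_2=1$ and $t\le t'<(1+\epsilon)t$. Choose a Euclidean unit vector $\xi'\perp\xi$. The two points
$$o+(1-\epsilon)t\xi\pm\sqrt\epsilon\,t\xi'$$
lie in the ball. Taking them as $y,y'$ gives $\|2x-y-y'\|_2\le4\epsilon t$ and $\|x-y\|_2\ge\sqrt\epsilon\,t$. Hence (9) holds for a small $\epsilon>0$ depending only on $\delta$ and the norm. It continues to hold after perturbing $y,y'$ to rational points. The ball can thus be enlarged repeatedly by the factor $1+\epsilon$, so every rational point is tame.

The offsets also stay bounded, because $0\le s_x(x)\le v(x)^\top x$. Along a diagonal subsequence, each $s_x$ converges. The limits satisfy (8) and $s_x(x)\ge s_y(x)$.

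*Step 2: a quadratic form.* The convex function $F=\sup_xs_x$ is finite on $\mathbb Q^d$, and hence everywhere. It has subgradient $v(x)$ at each rational $x$. It is not affine, since $v(0)\ne v(e_1)$. Subgradients converge to the gradient at points of differentiability, so the gradient of $F$ satisfies (8) at every pair of such points.

Convolve $F$ with a smooth, compactly supported probability density, narrow enough that the result is not affine. The triangle inequality shows that its gradient still satisfies (8). At some point its Hessian $Q\succeq0$ is nonzero, and differentiating (8) gives
$$h^\top Qh\ge\delta\,\|h\|\,\|Qh\|_*\qquad(h\in\mathbb R^d).\tag{10}$$

Put $|h|=(h^\top Qh)^{1/2}$. Scale $Q$ so that $\max_{\|h\|=1}|h|=1$, and let $h_0$ attain the maximum. Given $h$ with $|h|\le1$, change its sign if necessary so that $h_0^\top Qh\ge0$. Then $\|Q(h+h_0)\|_*\ge1$ and $|h+h_0|^2\le4$. By (10), $\|h+h_0\|\le4/\delta$, so $\|h\|\le1+2\kappa$.

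It follows that $|\cdot|\le\|\cdot\|\le(1+2\kappa)|\cdot|$, and therefore $D\le1+2\kappa$. ■

### A.5. Proof of Theorem 10

**Lemma 14** *Let $X,X'$ be identically distributed random points of a binary data set whose labels always differ. Suppose a finitely supported random vector $Z$ satisfies*
$$\|Z-X\|\le r,\qquad E[Z\mid X]=X,\qquad E[Z\mid X']=X'.$$
*Then every oracle and every smoothed affine classifier has loss at least $\Delta/r$.*

**Proof** Suppose all data points are correctly classified with certificates exceeding $r$. Let $B_x$ be the closed ball of radius $r$ about a data point $x$, and let $y_x$ be its label. We construct affine functions $F_x$ such that
$$F_x>F_{x'}\text{ on }B_x\qquad\text{whenever }y_x\ne y_{x'}.\tag{11}$$
For an oracle, take $F_x$ to be the winning score at $x$.

For a smoothed classifier, make the same choice when $\hat y(x)=y_x$. Otherwise take $F_x=M(y_xg-\alpha\|a\|_*)$, with a large common constant $M$. At every data point $x$, the certificate gives $y_x(g+\alpha\|a\|_*\hat y(x))>0$ on $B_x$. A function of the second kind is therefore positive on its own ball and negative on all balls of the opposite class. By compactness, (11) holds for large $M$.

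Now (11) implies $E[F_X(Z)-F_{X'}(Z)]>0$. Since the functions are affine, this expectation equals $E[F_X(X)]-E[F_{X'}(X')]=0$, a contradiction. ■

*A general construction.* Fix $k\ge2$, let $K=k+1$, and let time indices range over $\mathbb Z_{2K}$. Suppose we have a vector $M_t(w)$ for each time $t$ and each word $w$ over $\{\pm1\}$ of length $1\le|w|\le K$, such that:

- (a) changing the first letter of $w$ negates $M_t(w)$;
- (b) if $|w|<K$, then $M_t(w)$ is the average of $M_t(w,1)$ and $M_t(w,-1)$.

For a time $\tau$ and $b\in\{\pm1\}^K$, define
$$x_{\tau,b}=\sum_{s=1}^KM_{\tau-s}(b_{K-s+1},\dots,b_K),$$
and label this point $(-1)^\tau$. There are at most $2K2^K$ points. In the examples below, different times give different points, so the labels are well defined.

Choose $\tau$ and bits $b_0,\dots,b_K$ independently and uniformly, and set
$$X'=x_{\tau,(b_0,\dots,b_{K-1})},\qquad X=x_{\tau+1,(b_1,\dots,b_K)},\qquad Z=X+M_{\tau-K}(b_0,\dots,b_{K-1}).$$
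Averaging $Z$ over $b_0$ gives $X$, by (a). Averaging over $b_K$ removes the $s=1$ term of $X$, by (a), and turns its other terms into the first $K-1$ terms of $X'$, by (b). The additional term in $Z$ is the last term of $X'$, so this average is $X'$. Lemma 14 therefore applies with
$$r=\max_{t,\ |w|=K}\|M_t(w)\| .$$

*The $\ell_1$ example.* For each $t$, use a separate block of coordinates indexed by $\{\pm1\}^k$. In block $t$, let $M_t(w)$ be $w_1$ times the uniform probability vector on the strings that begin with $(w_2,\dots,w_{|w|})$. Properties (a) and (b) hold, and $r=1$.

Words of different lengths give supports whose sizes differ by a factor of at least two, so their vectors are at distance at least $1$. If $\tau\ne\tau'$, each of the $K$ nonzero blocks of $x_{\tau,b}$ is, in $x_{\tau',b'}$, either zero or given by a word of another length. Hence $\Delta\ge K$. Distinct points are at distance at least $2$, and the diameter is at most $2K$. The dimension is $2K2^k$.

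*The other examples.* Use arrays with standard basis $E_{t,j}$, where $t\in\mathbb Z_{2K}$ and $1\le j\le k$. Entry $(t,j)$ lies in *row* $t$ and *column* $t+j\in\mathbb Z_{2K}$. Put
$$M_t(w)=w_1\sum_{j=1}^{|w|-1}w_{j+1}E_{t,j}.$$
Again (a) and (b) hold. For $|w|=K$, this array is a single row of $k$ signs, lying in $k$ different columns.

The point $x_{\tau,b}$ is supported in columns $\tau-k,\dots,\tau-1$, and column $\tau-1$ consists of $k$ signs. For two distinct times in $\mathbb Z_{2K}$, the last column of one lies outside the column range of the other. Thus the difference of two points at distinct times contains a full column of $k$ signs. We choose the norm in three ways.

- For $2\le p<\infty$, take the $\ell_p$ sum of the Euclidean norms of the columns. Then $r=k^{1/p}$ and $\Delta\ge k^{1/2}$.
- For $1<p\le2$, take the $\ell_p$ sum of the Euclidean norms of the rows. Then $r=k^{1/2}$ and $\Delta\ge k^{1/p}$.
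- For $p=\infty$, write $k=mh$ with $h$ a power of two, and split each column into $m$ groups of size $h$. Consider the functionals that select one column, apply a signed row of an $h\times h$ Hadamard matrix to each group, and add the results. They embed the arrays in $\ell_\infty$ of dimension $2K(2h)^m$. Here $r=1$. By Parseval's identity, every group of signs has inner product at least $\sqrt h$ with some signed row. Hence $\Delta\ge m\sqrt h=\sqrt{km}$.

By Dvoretzky's theorem, each finite-dimensional Euclidean space embeds linearly with distortion at most $2$ in $\ell_p^N$ for some $N$ (Milman and Schechtman, 1986). The first two examples therefore transfer to $\ell_p^d$, with $\Delta/r\ge k^{\gamma_p}/2$.

In all three array norms, distinct points are at distance at least $1$ and at most $2k^2$. Every example thus has spread at most $4k^2$, including the effect of the embedding.

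*Choice of parameters.* For Parts 1 and 2, take $k=\lfloor\frac12\log_2n\rfloor$, with $h=1$ and $m=k$ in the $\ell_\infty$ case. For large $n$, we have $2K2^K\le n$ and $4k^2\le(\log_2n)^2$.

For Part 3, set
$$k_0=\lfloor\tfrac14\log_2n\rfloor,\qquad m=\lfloor\ln d/\ln(8k_0^2)\rfloor .$$
For large $n$, the assumptions on $d$ give $1\le m\le k_0$. Let $h$ be the largest power of two not exceeding $k_0/m$, so that $k=mh\in[k_0/2,k_0]$. The dimension used is at most $4k_0(2k_0)^m\le(8k_0^2)^m\le d$, and we pad with zero coordinates. The loss is at least
$$\sqrt{km}\ge c\sqrt{\ln n\,\ln d/\ln\ln n}.\qquad\blacksquare$$
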